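# Bayesian tail risk inference for time series without time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold-based inference for a time series often starts from a Generalized Pareto (GP) likelihood that ignores the order of the observations. The order is then brought back, through blocks, to widen the posterior distribution. We ask how much of this correction can be learned from the $k$ exceedances alone, given as an unordered list, and show that all of it can. An average of backtesting errors, with no tuning parameter, estimates the long-run tail covariance function and yields asymptotically honest credible regions. The estimator is asymptotically normal at rate $\sqrt{\log k}$. Our main result is that this rate and its constant are minimax optimal near every dependence structure, even when the marginal distribution is known. In particular, the posterior variance of the extreme value index cannot be calibrated with minimax relative mean squared error below $4/\log k$. Finally, within a broad class of cluster models, the tail covariance function is the only feature of the dependence that can be recovered. The extremal index has no consistent estimator.

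## 1 Introduction

Financial losses, floods and peaks of demand arrive in clusters. A record of $k$ threshold exceedances is then less informative than $k$ independent ones, and intervals that disregard this are too short. Carl, Padoan and Rizzelli (2025) treat the problem in a Bayesian framework. They form a posterior from the independence GP likelihood and, building on Chandler and Bate (2007), stretch it to match the covariance matrix $\boldsymbol\Sigma_0$ of the Maximum Likelihood Estimator (MLE). The resulting credible regions are *asymptotically honest*: their coverage converges to the nominal level. Serial dependence enters $\boldsymbol\Sigma_0$ through a function $R_0$, the long-run covariance of exceedance counts, which they estimate from blocks of consecutive observations.

The two stages use different data. The likelihood needs only the values of the exceedances, whereas the correction also needs their times. We ask whether the times can be dispensed with, and at what cost. The question arises whenever only a ranked list of the largest values has been kept. Its answer also measures what the time order is worth when it is available.

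Most estimators of cluster characteristics use blocks or runs (e.g. Robert, Segers and Ferro, 2009; Davison, Padoan and Stupfler, 2023). The exception, and the closest earlier work, is Drees (2003). He used the homogeneity of $R_0$ to estimate the variance of a tail estimator from its variation across thresholds, and proved consistency when the range of thresholds widens sufficiently slowly. The idea of averaging over thresholds is his. To our knowledge, no rate of convergence and no lower bound have been available for this problem, and it has not been determined which other features of the dependence survive the loss of the times.

We make three contributions.

First, we estimate the whole function $R_0$ from all levels between the threshold and the sample maximum. We prove a central limit theorem at rate $\sqrt{\log k}$ and obtain an honest posterior (Theorems 2.4 and 3.1).

Second, we prove that the limiting variance is the exact local asymptotic minimax risk, at every $R_0$ (Theorem 3.3). The constant is that of a stationary Gaussian process observed for time $\log k$, for which efficiency theory is classical (Hasminskii and Ibragimov, 1986). That theory does not apply here, because order statistics have fine structure, such as ties, that the Gaussian limit discards. Our argument hides pairs in the sample, as in the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). The step that gives the sharp constant under arbitrary dependence is to pair whole clusters rather than observations.

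Third, we show that, for regular cluster models, every consistently estimable characteristic is a function of $R_0$ (Theorem 3.5). So the quantity that the adjusted posterior needs is exactly the one that an unordered sample retains.

Section 2 gives the setting and the estimator. Section 3 presents the posterior and the two lower bounds, and Section 4 works out examples. All proofs are in the Supplement that follows.

## 2 Background

### 2.1 Statistical model and time series setting

Let $(X_i)$ be strictly stationary, with continuous distribution function $F_0$, quantile function $Q_0$ and $\beta$-mixing coefficients $\beta(\cdot)$. Let $k=k_n\to\infty$ with $k=o(n)$, and write $L=\log k$. We call a statistic **order-free** if it is a function of the order statistics $X_{n-k,n}\le\dots\le X_{n,n}$.

Put $U_i=1-F_0(X_i)$ and $g_\gamma(u)=(u^{-\gamma}-1)/\gamma$, with $g_0(u)=-\log u$. For an interval $I$, let $N_j(I)=\#\{i\le j: nU_i\in I\}$, and set $N_j(t)=N_j((0,t])$.

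**Condition 2.1** (Marginal Tail Condition, MTC). There are $\gamma_0>-1/2$, $a_n>0$ and $\eta>0$ such that
$$
\sup_{0<u\le2}u^{\gamma_0+1/2-\eta}\left|\frac{Q_0(1-ku/n)-Q_0(1-k/n)}{a_n}-g_{\gamma_0}(u)\right|=O(k^{-1/2}).
$$
Moreover, $\widehat\gamma_n$ and $\widehat\sigma_n>0$ are order-free estimators for which $\widehat\gamma_n-\gamma_0$ and $\widehat\sigma_n/a_n-1$ are $O_{\mathbb P}(k^{-1/2})$.

**Condition 2.2** (Block Dependence Conditions, BDC). There are positive integers $l=o(m/L)$ and $m=o(n/k)$, a constant $K$ and a function $R_0$ such that:

(a) $n\beta(l)/m\to0$;

(b) $\mathbb E N_j(I)^4\le Kj|I|/n$ for $j\in\{l,m\}$ and all intervals $I\subset(0,2k]$;

(c) the function $R_n(s,t)=(n/m)\operatorname{Cov}(N_m(s),N_m(t))$ satisfies, for all $x,y\in(0,1]$,
$$\sup_{1\le t\le k}|R_n(tx,ty)/t-R_0(x,y)|\to0 .$$

It follows that $R_0$ is symmetric, nondecreasing in each argument and homogeneous of degree one, with $R_0(1,1)\ge1$. We extend it to $(0,\infty)^2$ by homogeneity.

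*Remark 2.3.* The first part of the MTC follows from the usual second-order condition when its rate function is $O(k^{-1/2})$ at $n/k$ (de Haan and Ferreira, 2006, Theorem 2.3.6). The second part holds for the local MLE under the conditions of Carl et al. (2025, Corollary 2.3). It holds for the estimators of Pickands (1975) with no further assumption, by (A.3) below.

The BDC are the customary block conditions (Drees, 2000, 2003; Chavez-Demoulin and Guillou, 2018), required uniformly in the level. For a sufficient condition, suppose that $\beta$ decays geometrically, that $k\log^9n=O(n)$, and that the tail copulas $R_i$ of $(X_1,X_{1+i})$ exist. Suppose also that
$$\mathbb P(U_1\in I,\,U_{1+i}\in I)\le|I|(\rho_i+Kk/n),\qquad \textstyle\sum_i i^2\rho_i<\infty,$$
for intervals $I\subset(0,2k/n]$. Take $l=\lceil\log^{3/2}n\rceil$ and $m=\lceil\log^3n\rceil$. Bounding the probability of four exceedances by that of the first and last gives (b). Dominated convergence gives (c), with $R_0(x,y)=\min(x,y)+\sum_{i\ge1}\{R_i(x,y)+R_i(y,x)\}$.

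By homogeneity, $\iint_{(0,1]^2}R_0(x,y)\,dx\,dy/(xy)=2\int_0^1R_0(u,1)\,du/u$. The covariance matrix in equation (2.4) of Carl et al. (2025) can therefore be written as
$$
\boldsymbol\Sigma_0=\iint_{(0,1]^2} R_0(x,y)\,\boldsymbol\mu_{\gamma_0}(dx)\,\boldsymbol\mu_{\gamma_0}(dy)^\top,\qquad
\boldsymbol\mu_\gamma(du)=\begin{pmatrix}(1+\gamma)\delta_1(du)\\ (1+\gamma)\,du/u-(2+\gamma)\delta_1(du)\end{pmatrix}.\tag{2.1}
$$

### 2.2 Preliminary results on order-free estimation

For $0<t\le k$, the fitted tail quantile
$$\widehat Q_n(1-t/n)=X_{n-k,n}+\widehat\sigma_n\,g_{\widehat\gamma_n}(t/k)$$
should be exceeded about $t$ times in the sample. Let $\widehat N(t)$ be the number of observations that exceed it, and let $\widehat V(t)=\widehat N(t)-t$ be the backtesting error. We estimate $R_0$ by
$$
\widetilde R_n(x,y)=\frac1L\int_1^k\widehat V(tx)\,\widehat V(ty)\,\frac{dt}{t^2},\qquad x,y\in(0,1].\tag{2.2}
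$$
This statistic is order-free and involves no choice beyond $k$. Its value at $(1,1)$ is the Pearson statistic $\widehat V(t)^2/t$ averaged over $\log t$, much like the dispersion estimate in quasi-likelihood (Wedderburn, 1974).

Call a signed measure $\omega$ on $(0,1]^2$, possibly of infinite mass, *admissible* if it is symmetric and $\int(xy)^{1/4}d|\omega|<\infty$. Define
$$
v_\omega(R)=2\int_0^\infty\!\!\iint R(x,sx')\,R(y,sy')\;\omega(dx,dy)\,\omega(dx',dy')\,\frac{ds}{s^2},
$$
and let $\overline R_n(x,y)=L^{-1}\int_1^kR_n(tx,ty)\,dt/t^2$, which converges to $R_0(x,y)$.

**Theorem 2.4.** *Under the MTC and BDC, the following hold.*

1. *If $\int\sqrt{xy}\,d|\omega|<\infty$, then $\int|\widetilde R_n-R_0|\,d|\omega|=o_{\mathbb P}(1)$.*
2. *If $\omega$ is admissible, then*
$$\sqrt{L}\int(\widetilde R_n-\overline R_n)\,d\omega\ \xrightarrow{d}\ \mathcal N\big(0,v_\omega(R_0)\big).$$

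In part 2 we may replace $\overline R_n$ by $R_0$ if the error in BDC(c) is uniformly $\sqrt{xy}\,o(L^{-1/2})$. This asks only for a logarithmic rate of convergence of the dependence structure.

Let $\widetilde{\boldsymbol\Sigma}_n$ be (2.1) with $\widetilde R_n$ and $\widehat\gamma_n$ in place of $R_0$ and $\gamma_0$. Since $\widetilde R_n$ is a positive semidefinite kernel, $\widetilde{\boldsymbol\Sigma}_n$ is positive semidefinite. Every linear combination of the entries of $\boldsymbol\Sigma_0$ corresponds to an admissible $\omega$, and the error in $\widehat\gamma_n$ is negligible at rate $\sqrt L$. Theorem 2.4 therefore covers $\widetilde{\boldsymbol\Sigma}_n$.

## 3 Bayesian inference

### 3.1 An order-free posterior with honest credible regions

Write $\boldsymbol\vartheta=(\gamma,\sigma)^\top$ and $\boldsymbol\vartheta_0=(\gamma_0,a_n)^\top$, and now let $\widehat{\boldsymbol\vartheta}_n=(\widehat\gamma_n,\widehat\sigma_n)^\top$ be the MLE. Put $\boldsymbol A_0=\operatorname{diag}(1,a_n)$ and $\widehat{\boldsymbol A}_n=\operatorname{diag}(1,\widehat\sigma_n)$. Let $\boldsymbol I(\gamma)$ be the GP Fisher information at $(\gamma,1)$, and let $\varPi_n$ be the posterior obtained from the independence likelihood and an order-free prior.

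Carl et al. (2025, Proposition 2.4 and Section 3.1) give conditions under which, in the absence of bias,
$$
\sqrt k\boldsymbol A_0^{-1}(\widehat{\boldsymbol\vartheta}_n-\boldsymbol\vartheta_0)\xrightarrow{d}\mathcal N(\boldsymbol0,\boldsymbol\Sigma_0),\qquad
\sup_B\Big|\varPi_n\big(\sqrt k\boldsymbol A_0^{-1}(\boldsymbol\vartheta-\widehat{\boldsymbol\vartheta}_n)\in B\big)-\mathcal N\big(B;\boldsymbol0,\boldsymbol I(\gamma_0)^{-1}\big)\Big|=o_{\mathbb P}(1).\tag{3.1}
$$
We take (3.1) as a hypothesis. Define $\widetilde\varPi_n$ as the image of $\varPi_n$ under the map
$$
\boldsymbol\vartheta\mapsto\widehat{\boldsymbol\vartheta}_n+\widehat{\boldsymbol A}_n\widetilde{\boldsymbol\Sigma}_n^{1/2}\boldsymbol I(\widehat\gamma_n)^{1/2}\widehat{\boldsymbol A}_n^{-1}(\boldsymbol\vartheta-\widehat{\boldsymbol\vartheta}_n),
$$
with symmetric square roots. This posterior is order-free.

**Theorem 3.1.** *Assume the MTC, the BDC and (3.1). Then $\boldsymbol\Sigma_0$ is nonsingular, and:*

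1. *under $\widetilde\varPi_n$, the law of $\sqrt k\boldsymbol A_0^{-1}(\boldsymbol\vartheta-\widehat{\boldsymbol\vartheta}_n)$ converges to $\mathcal N(\boldsymbol0,\boldsymbol\Sigma_0)$ in total variation, in probability;*
2. *the equi-tailed $(1-\alpha)$ credible intervals for $\gamma_0$ and $a_n$ have coverage $1-\alpha+o(1)$. So does the $(1-\alpha)$ credible ellipse with centre $\widehat{\boldsymbol\vartheta}_n$ and shape matrix $\widehat{\boldsymbol A}_n\widetilde{\boldsymbol\Sigma}_n\widehat{\boldsymbol A}_n$.*

*Remark 3.2.* The tail quantile posterior of Carl et al. (2025, Corollary 3.2) uses the time order only to estimate limiting variances. By the expansion of the MLE in Drees, Ferreira and de Haan (2004), the variance of the quantile estimator is $\iint R_0\,d\mu\,d\mu$. Here $\mu$ consists of an atom at $1$ and a density that is smooth in $\gamma_0$ on either side of zero, continuous at zero, and $O(u^{\min(\gamma_0,0)-1-\epsilon})$ for every $\epsilon>0$. Since $\gamma_0>-1/2$, part 1 of Theorem 2.4 supplies a consistent order-free estimator.

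Theorem 2.4 also holds if the $k+1$ largest values are known only up to errors that are uniformly $O_{\mathbb P}(a_nk^{-1/2})$, since these are absorbed in (A.4). This covers the residuals used in their dynamic setting.

### 3.2 The efficiency bound

With time stamps and known $F_0$, the squared block counts at the single level $t=k$ estimate $R_n(k,k)/k$ with stochastic error $O_{\mathbb P}(k^{-1/2})$, by BDC(a)–(b). The rate in Theorem 2.4 is exponentially slower. The next result shows that this loss is unavoidable and that (2.2) loses nothing more.

**Theorem 3.3.** *Let $R_0$ be the covariance function of any series that satisfies the BDC. Let $\omega$ be admissible, let $k=o(n/\log^3n)$, and fix a continuous $F_0$ and $\delta>0$. There is a family $\mathcal P$ of stationary, geometrically $\beta$-mixing series with the following properties. It does not depend on $n$, all its members have margin $F_0$, they satisfy the BDC uniformly, and their covariance functions obey $|R_P(x,y)-R_0(x,y)|\le\delta\sqrt{xy}$. Moreover:*

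1. *every sequence $T_n$ of order-free estimators satisfies*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal P}\mathbb E_P\min\Big\{L\Big(T_n-\int R_P\,d\omega\Big)^2,\,M\Big\}\ \ge\ v_\omega(R_0)-\delta;
$$
2. *if $F_0$ satisfies the MTC and (2.2) is computed with Pickands's estimators, then $T_n=\int\widetilde R_n\,d\omega$ satisfies, for every $M$,*
$$
\limsup_{n\to\infty}\sup_{P\in\mathcal P}\mathbb E_P\min\Big\{L\Big(T_n-\int R_P\,d\omega\Big)^2,\,M\Big\}\ \le\ v_\omega(R_0)+\delta .
$$

The estimators in part 1 may use $F_0$, so not knowing the margin costs nothing. The bound applies in particular to $k$ times the variance of $\gamma$ under any order-free posterior, viewed as an estimator of $(\boldsymbol\Sigma_0)_{11}=(1+\gamma_0)^2R_0(1,1)$.

### 3.3 Other characteristics of the clusters

To ask what else can be estimated, we need a class of models for the clusters. A *cluster* $c$ is a finite nonempty multiset in $(0,\infty)$, in which small points represent large observations. Write $c^*$ for its smallest point and $c(x)$ for the number of its points in $(0,x]$.

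**Definition 3.4.** A *cluster law* is a measure $\nu$ on clusters such that $\nu(tB)=t\nu(B)$ for $t>0$ and $\int c(x)\,\nu(dc)=x$. We also require that some integer $d$ bounds both the number of points and the ratio of the largest point to the smallest. Set
$$R_\nu(x,y)=\int c(x)c(y)\,\nu(dc),\qquad\theta_\nu=\nu(c^*\le1)\le1 .$$
The law is *regular* if one-point clusters have positive mass and, for each $j\ge3$, the $j$th factorial moment measure has a density bounded by a multiple of $(\min_ia_i)^{1-j}$ at $(a_1,\dots,a_j)$.

Each cluster law generates a time series $P_\nu$ made of independent blocks. With probability $\theta_\nu$, a block receives a cluster drawn from $\nu(\cdot\mid c^*\le1)$. It is then padded with independent uniform variables on $(1,2)$ to length $d$ or $d+1$, chosen by a fair coin. The blocks are concatenated with a stationary phase, and a nonincreasing map gives the entries the margin $F_0$. By Lemma C.1, this series has covariance function $R_\nu$ and extremal index $\theta_\nu$.

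**Theorem 3.5.** *Let $\chi$ be a real function on the regular cluster laws. Suppose that some order-free estimator converges in probability to $\chi(\nu)$ under $P_\nu$, for every regular $\nu$. Then $\chi(\nu)=\chi(\nu')$ whenever $R_\nu=R_{\nu'}$. In particular, the extremal index has no consistent order-free estimator, even when $F_0$ is known.*

## 4 Examples

*Example 4.1 (the extreme value index).* Put $r=R_0(1,1)$ and take $\omega=\delta_{(1,1)}$. Monotonicity and homogeneity give $R_0(1,s)\ge r\min(1,s)$, so
$$
v_\omega(R_0)=2\int_0^\infty R_0(1,s)^2\,\frac{ds}{s^2}\ \ge\ 4r^2 .
$$
Equality holds exactly when $R_0(x,y)=r\min(x,y)$, as for independent data. Thus the minimax relative mean squared error for the posterior variance of $\gamma$ is asymptotically at least $4/\log k$, whatever the dependence. This is the accuracy of a variance estimate with $\frac12\log k$ degrees of freedom.

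*Example 4.2 (autoregression).* Consider a heavy-tailed AR(1) series with coefficient $\phi\in(0,1)$, and put $\rho=\phi^{1/\gamma_0}$. Then $R_0(1,s)=\sum_{j\in\mathbb Z}\rho^{|j|/2}\min(\rho^{j/2},s\rho^{-j/2})$ (Drees, 2003), and $r=(1+\rho)/(1-\rho)$. Integrating term by term gives
$$
v_\omega(R_0)=2\sum_{j\in\mathbb Z}\rho^{|j|}(|j|+r)\big(2+|j|\log\tfrac1\rho\big)=6r^2-2+2r(r^2-1)\log\tfrac1\rho .
$$
Model (a) of Carl et al. (2025) has $\rho=0.8$, so $r=9$ and $v_\omega(R_0)/r^2\approx9.9$.

*Example 4.3 (the extremal index).* Let $\zeta_1,\zeta_2,\zeta_3$ be independent and uniform on $[1,2]$, and let $\nu^{(j)}=\int_0^\infty\mathbb P(\{t\zeta_1,\dots,t\zeta_j\}\in\cdot)\,dt$. The cluster laws
$$\nu=\frac{4\nu^{(1)}+\nu^{(3)}}{7\log2},\qquad\nu'=\frac{\nu^{(1)}+3\nu^{(2)}}{7\log2}$$
are regular and have the same first two factorial moment measures. Hence $R_\nu=R_{\nu'}$. By inclusion–exclusion, however,
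$$\theta_\nu-\theta_{\nu'}=\frac{\mathbb E\min_{i\le3}\zeta_i^{-1}}{7\log2}>0 .$$

These are limiting statements, and we make no claim about finite-sample coverage. At $k=400$, the formula in Example 4.1 already gives a relative standard error of at least $0.8$ for $r$. The practical conclusion is that the time order should be used whenever it is available.

## Supplementary material

Throughout, $C$ denotes a constant that may change from line to line, $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm, and $\varrho(z)=\min(z,1/z)^{1/4}$.

### A Proof of Theorem 2.4

**Step 1: independent blocks.** Split the sample into $q=\lfloor n/(m+l)\rfloor$ pairs, each made of a big block of length $m$ and a small block of length $l$, plus a remainder. By Berbee's (1979) coupling, there are mutually independent copies of the big blocks, and mutually independent copies of the small blocks, that all equal the originals outside an event of probability at most $2q\beta(l)\to0$. The remainder contains a value $nU_i\le2k$ with probability $O(mk/n)\to0$.

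Let $N^*$ count the values $nU_i$ in the copies. Then $N_n=N^*$ on $(0,2k]$ with probability tending to one. Let $\xi_j(t)$ be the centred count of $(0,t]$ in the $j$th big copy, and put $S=\sum_{j\le q}\xi_j$.

Every moment of order between one and four of a count is at most its fourth moment. So BDC(b) gives, for $s,t\le2k$ and $I\subset(0,2k]$,
$$
\|S(t)\|_2\le C\sqrt t,\quad\|N^*(t)-t-S(t)\|_2\le C\Big(\sqrt{\tfrac{tl}m}+\tfrac{mt}n\Big),\quad\|N^*(I)\|_2\le C(|I|^{1/2}+|I|),\tag{A.1}
$$
$$
\|\xi_1(t)\|_2\le C(t/q)^{1/2},\quad\|\xi_1(t)\|_4\le C(t/q)^{1/4},\quad|R_n(s,t)|\le C\sqrt{st}\,\varrho(s/t).\tag{A.2}
$$
The last bound follows from Hölder's inequality: for $s\le t$,
$$\mathbb EN_m(s)N_m(t)\le\|N_m(s)\|_{4/3}\|N_m(t)\|_4\le K(m/n)s^{3/4}t^{1/4}.$$
The same bound is inherited by $R_0$.

**Step 2: the estimated parameters.** Fix $u\in(0,1]$. By (A.1) and Chebyshev's inequality, the $(\lfloor ku\rfloor+1)$th smallest of the $nU_i$ is $ku+O_{\mathbb P}(\sqrt k)$. The MTC then gives
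$$
X_{n-\lfloor ku\rfloor,n}=Q_0(1-k/n)+a_n\{g_{\gamma_0}(u)+O_{\mathbb P}(k^{-1/2})\}.\tag{A.3}
$$

Decrease $\eta$ so that $\eta<1/2+\min(\gamma_0,0)$, and fix $\epsilon\in(0,1)$. On $(0,1]$, both $g_\gamma(u)$ and $\partial_\gamma g_\gamma(u)$ are bounded by $Cu^{-\max(\gamma,0)}(1+\log^2u)$. Also $(k/\epsilon)^{|\widehat\gamma_n-\gamma_0|}\to1$ in probability. Hence, uniformly in $u\in[\epsilon/k,1]$,
$$
\widehat Q_n(1-ku/n)=Q_0(1-k/n)+a_n\{g_{\gamma_0}(u)+O_{\mathbb P}(k^{-1/2})\,u^{-\gamma_0-1/2+\eta}\}.\tag{A.4}
$$

Put $b(t)=Bt^{-1/2}(t/k)^\eta$, which tends to zero uniformly on $[\epsilon,k]$. For large $n$, replacing $u$ by $u(1\pm b(ku))$ moves $g_{\gamma_0}(u)$ by at least $\frac12Bk^{-1/2}u^{-\gamma_0-1/2+\eta}$. Choose $B$ large enough to dominate the errors in (A.4) and in the MTC. Then, with probability at least $1-\epsilon$, for all $t\in[\epsilon,k]$,
$$Q_0\big(1-t(1+b(t))/n\big)<\widehat Q_n(1-t/n)<Q_0\big(1-t(1-b(t))/n\big).$$
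Since $X_i=Q_0(1-U_i)$ almost surely, this implies
$$N_n(t(1-b(t)))\le\widehat N(t)\le N_n(t(1+b(t))).$$

Let $\Omega_n$ be the event on which these inequalities hold, $N_n=N^*$ on $(0,2k]$, and $N_n(2\epsilon)=0$. Its probability is at least $1-4\epsilon$ for large $n$. On $\Omega_n$ we have $\widehat N(t)=N^*(t)=0$ for $t\le\epsilon$. For larger $t$, the difference $|\widehat N(t)-N^*(t)|$ is at most the $N^*$-count of an interval of length $2tb(t)$. By (A.1),
$$
\|(\widehat V(t)-S(t))1_{\Omega_n}\|_2\le C_\epsilon\sqrt t\,\big\{\sqrt{l/m}+(t/k)^{\eta/2}\big\},\qquad0<t\le k .
$$
Let $R^*$ be (2.2) with $S$ in place of $\widehat V$. The Cauchy–Schwarz inequality and integration in $t$ give
$$
\mathbb E\big[|\widetilde R_n(x,y)-R^*(x,y)|1_{\Omega_n}\big]\le C_\epsilon\sqrt{xy}\,\big(\sqrt{l/m}+1/L\big)=\sqrt{xy}\;o(L^{-1/2}).\tag{A.5}
$$
As $\epsilon$ is arbitrary, it suffices to prove the theorem for $R^*$.

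**Step 3: the quadratic form.** For admissible $\omega$, we have $L\int R^*d\omega=\sum_{i,j}h_{ij}$, where
$$h_{ij}=h_{ji}=\int_1^k\!\!\int\xi_i(tx)\,\xi_j(ty)\,\omega(dx,dy)\,\frac{dt}{t^2}.$$
Minkowski's inequality and (A.2) give
$$
\|h_{11}\|_2\le Cq^{-1/2},\qquad\|h_{12}\|_4\le Cq^{-1/2},\qquad\big\|\mathbb E(h_{12}^2\mid\xi_1)^{1/2}\big\|_4\le Cq^{-3/4}.\tag{A.6}
$$
The diagonal sum $\sum_jh_{jj}$ therefore has bounded variance. Its mean is
$$(qm/n)L\int\overline R_n\,d\omega=L\int\overline R_n\,d\omega+o(1).$$

The off-diagonal sum $W=\sum_{i\ne j}h_{ij}$ is a degenerate U-statistic. Its variance is
$$
2q(q-1)\frac{m^2}{n^2}\int_1^k\!\!\int_1^k\!\!\iint R_n(tx,t'x')R_n(ty,t'y')\,d\omega\,d\omega\,\frac{dt\,dt'}{t^2t'^2}=L\{v_\omega(R_0)+o(1)\}.
$$
To obtain the limit, substitute $t'=st$ and apply BDC(c), with (A.2) providing domination. If $v_\omega(R_0)=0$, part 2 follows.

Otherwise we use de Jong (1987, Proposition 3.2). It states that $W/\sqrt{\operatorname{Var}W}$ is asymptotically standard normal if the three quantities
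$$q^2\,\mathbb Eh_{12}^4,\qquad q^3\,\mathbb Eh_{12}^2h_{13}^2,\qquad q^4\,|\mathbb Eh_{12}h_{23}h_{34}h_{41}|$$
are $o((\operatorname{Var}W)^2)$. The first two are bounded, by (A.6). By (A.2), with indices taken modulo four, the third is at most
$$
C\int\prod_{i=1}^4\varrho\Big(\frac{t_iy_i}{t_{i+1}x_{i+1}}\Big)\sqrt{x_iy_i}\;|\omega|(dx_i,dy_i)\,\frac{dt_i}{t_i}\le CL .
$$
Here we bounded one factor $\varrho$ by $1$ and used $\int_0^\infty\varrho(z)\,dz/z=8$ three times. Since $(\operatorname{Var}W)^2\asymp L^2$, part 2 follows.

Finally, take $\omega$ to be a symmetrised point mass. The mean and variance calculations show that $\mathbb E|R^*(x,y)-R_0(x,y)|\to0$. By (A.1), this expectation is at most $C\sqrt{xy}$. Dominated convergence gives part 1. ∎

### B Proof of Theorem 3.1

Let $r=R_0(1,1)\ge1$ and $s=\int_0^1R_0(u,1)\,du/u\ge r$. The Cauchy–Schwarz inequality gives $R_0(u,1)\le r\sqrt u$, and by (A.2) this is strict for small $u$. Hence $s<2r$, and (2.1) gives $\det\boldsymbol\Sigma_0=(1+\gamma_0)^4s(2r-s)>0$.

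By Theorem 2.4, $\widetilde{\boldsymbol\Sigma}_n\to\boldsymbol\Sigma_0$ in probability. In the coordinates $\sqrt k\boldsymbol A_0^{-1}(\boldsymbol\vartheta-\widehat{\boldsymbol\vartheta}_n)$, the map defining $\widetilde\varPi_n$ is linear, and its matrix converges in probability to $\boldsymbol\Sigma_0^{1/2}\boldsymbol I(\gamma_0)^{1/2}$. Maps do not increase total variation distance, and nondegenerate normal laws are continuous in their covariance for this distance. So the second relation in (3.1) gives part 1.

The posterior quantiles and the radius of the ellipse then converge, in these coordinates, to those of $\mathcal N(\boldsymbol0,\boldsymbol\Sigma_0)$. The first relation in (3.1) gives part 2. ∎

### C Proofs of the lower bounds

#### C.1 Three lemmas

The first lemma reduces the series $P_\nu$ to a Poisson model.

**Lemma C.1.** *The following hold uniformly over cluster laws with a given bound $d$.*

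(i) *Under $P_\nu$, the multiset of values $nU_i\le2k$ is within total variation distance $o(1)$ of the multiset of points in $(0,2k]$ of a Poisson process of clusters with intensity $\nu$. With probability tending to one, it determines $X_{n-k,n},\dots,X_{n,n}$. The extremal index is $\theta_\nu$.*

(ii) *The series is geometrically $\beta$-mixing. If $k=o(n/\log^3n)$, it satisfies the BDC with $R_0=R_\nu$, and $|\overline R_n-R_\nu|\le\sqrt{xy}\,o(L^{-1/2})$.*

*Proof.* Let $\bar d=d+1/2$ be the mean block length. The marginal distribution function of an entry is continuous and equals $x/\bar d$ for $x\le1$. On the scale of $nU_i$, the cluster in a block therefore has law $(\bar d/n)\nu$ on $\{c^*\le n/\bar d\}$.

(i) The number $J$ of complete blocks in the sample is independent of their clusters, and $\mathbb E|J-n/\bar d|=O(\sqrt n)$. The two incomplete blocks contain a value below $2k$ with probability $O(k/n)$. Given $J$, the clusters with $c^*\le2k$ are independent with law $\nu(\cdot\mid c^*\le2k)$, and their number is binomial with success probability $O(k/n)$.

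A binomial law is within its success probability, in total variation, of the Poisson law with the same mean (Barbour and Hall, 1984). Two Poisson laws with means $\mu,\mu'$ are within $\sqrt2|\sqrt\mu-\sqrt{\mu'}|$. The total error is thus $O(\sqrt{k/n})$.

The Poisson model has $2k$ points in $(0,2k]$ on average, with variance at most $2dk$. So it has more than $k$ of them with probability tending to one. It has no point in $(0,x]$ with probability $e^{-\theta_\nu x}$, which identifies the extremal index.

(ii) The block lengths and the position within the current block form a finite, irreducible, aperiodic Markov chain that depends only on $d$. Given this chain, the blocks are independent. This proves geometric mixing.

Take $l=\lceil\log^{3/2}n\rceil$ and $m=\lceil\log^3n\rceil$. Given the chain, $N_j(I)$ is a sum of independent terms in $[0,d]$, with total mean at most $Cj|I|/n=o(1)$. This gives BDC(b). Separating pairs in complete blocks, in incomplete blocks and in distinct blocks, we find
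$$R_n(s,t)=R_\nu(s,t)+O\big(\min(s,t)/m+mst/n\big).$$
The remaining claims follow. ∎

The second lemma shows that cluster laws approximate every $R_0$.

**Lemma C.2.** *If a series satisfies the BDC, there are cluster laws $\nu_n$ such that $\sup_{x,y}|R_{\nu_n}-R_0|/\sqrt{xy}\to0$ and $v_\omega(R_{\nu_n})\to v_\omega(R_0)$.*

*Proof.* Let $c_n$ be the multiset of those $nU_i$, $i\le m$, that lie in $(1,k]$. On nonempty clusters, define
$$\nu_n(B)=\frac n{mL}\int_0^\infty\mathbb P(c_n/t\in B)\,\frac{dt}{t^2}.$$
This measure is homogeneous, and its clusters have size at most $m$ and ratio at most $k$. Also
$$\int c(x)\,d\nu_n=\frac{nx}{mL}\,\mathbb E\sum_{a\in c_n}\frac1a=x .$$
So $\nu_n$ is a cluster law. For $x\le1$,
$$R_{\nu_n}(x,1)=\frac1L\int_1^\infty\frac nm\,\mathbb E[c_n(tx)c_n(t)]\,\frac{dt}{t^2}.$$

By Hölder's inequality and BDC(b), $(n/m)\mathbb E[c_n(tx)c_n(t)]\le K(tx)^{3/4}\min(t,k)^{1/4}$. Hence $R_{\nu_n}(x,1)\le Cx^{3/4}$, and the range $t>k$ contributes $O(1/L)$. For $t\le k$, the same expectation differs from $R_n(tx,t)$ by at most $2Kt^{1/4}+mt^2/n$. Therefore
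$$R_{\nu_n}(x,1)=\overline R_n(x,1)+O(1/L)\to R_0(x,1).$$

The functions $R_{\nu_n}(x,1)$ are nondecreasing and $R_{\nu_n}(x,1)/x$ are nonincreasing, so the convergence is uniform on compact subsets of $(0,1]$. The bound $Cx^{3/4}$ and homogeneity now give the first claim. The second follows by dominated convergence. ∎

The third lemma bounds the information left when the boundaries between groups are erased.

**Lemma C.3.** *Let $(\mathbb A,\lambda)$ be a finite measure space. For $\varepsilon$ in an interval, let $\Lambda_\varepsilon=\Lambda_0+\varepsilon\dot\Lambda$ be finite measures on groups of at most $d$ elements of $\mathbb A$. Suppose that one-element groups have intensity at least $p\lambda$, where $p>0$. Let $\Xi$ be the union of the groups of a Poisson process with intensity $\Lambda_\varepsilon$. For bounded measurable $F$, put*
$$D_aF(\Xi)=F(\Xi+\delta_a)-F(\Xi),\qquad\phi_j(a_1,\dots,a_j)=\mathbb E_\varepsilon D_{a_1}\cdots D_{a_j}F(\Xi).$$
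*If $\dot\alpha_j$ is the $j$th factorial moment measure of $\dot\Lambda$, then*
$$
\frac d{d\varepsilon}\mathbb E_\varepsilon F=\sum_{j=1}^d\frac1{j!}\int\phi_j\,d\dot\alpha_j,\qquad\sum_{j\ge1}\frac{p^j}{j!}\int\phi_j^2\,d\lambda^j\le\operatorname{Var}_\varepsilon F.\tag{C.1}
$$

*Proof.* Differentiating the exponential series for $\mathbb E_\varepsilon F$ gives
$$\frac d{d\varepsilon}\mathbb E_\varepsilon F=\int\mathbb E_\varepsilon[F(\Xi+G)-F(\Xi)]\,\dot\Lambda(dG).$$
Adding the group $G$ acts on $F$ as $\prod_{a\in G}(1+D_a)$. Expanding this product proves the identity.

For the inequality, write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ is Poisson with intensity $p\lambda$ and is independent of $\Xi_2$. By Last and Penrose (2011, Theorem 1.1), a square-integrable function $f$ of a Poisson process with intensity $\mu$ satisfies
$$\operatorname{Var}f=\sum_{j\ge1}\frac1{j!}\int(\mathbb ED_{a_1}\cdots D_{a_j}f)^2\,d\mu^j .$$
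Apply this to $f=\mathbb E(F\mid\Xi_1)$, whose variance is at most that of $F$. ∎

#### C.2 Proof of Theorem 3.3

By Lemma C.2, choose a cluster law $\nu$, with bound $d$, such that $|R_\nu-R_0|\le(\delta/4)\sqrt{xy}$ and $|v_\omega(R_\nu)-v_\omega(R_0)|\le\delta/4$.

**Step 1: a kernel on pairs of clusters.** Define
$$
\kappa(c,c')=\int c(x)c'(y)\,\omega(dx,dy),\qquad
H(c,c')=\int_0^\infty\kappa(c/t,c'/t)\,\frac{dt}{t^2}=\sum_{a\in c,\,b\in c'}\int\min\Big(\frac xa,\frac yb\Big)\,\omega(dx,dy).
$$
The kernel $H$ is symmetric and homogeneous of degree $-1$, and $|H(c,c')|\le C(c^*c'^*)^{-1/2}$.

For a kernel $f$ that is homogeneous of degree $-2$, put $\tau(f)=\iint f\,1\{1<c^*\le e\}\,d\nu\,d\nu$. By homogeneity, the corresponding integral over $\{a<c^*\le b\}$ equals $\tau(f)\log(b/a)$.

Now let $f$ be homogeneous of degree $-1$, with $|f|\le|H|$. Inserting the definition of $H$ and rescaling both clusters by $t$ gives
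$$
\tau(fH)=\iint f\kappa\int_0^\infty1\{1<tc^*\le e\}\,\frac{dt}t\;d\nu\,d\nu=\iint f\kappa\,d\nu\,d\nu.\tag{C.2}
$$
Taking $f=H$ and expanding both factors yields $\tau(H^2)=v_\omega(R_\nu)/2$. All these integrals converge absolutely, since $v_{|\omega|}(R_\nu)<\infty$.

Let $h=H\,1\{|\log(c^*/c'^*)|\le Z\}$, where $Z$ is so large that $2\tau(h^2)\ge v_\omega(R_\nu)-\delta/4$. Under $\nu$, the point $c^*$ has intensity $\theta_\nu\,dx$. Hence $\int|h(c,c')|\,\nu(dc')$ is bounded in $c$.

**Step 2: the family.** For $|\varepsilon|\le\varepsilon_0$, put
$$h_\varepsilon=\varepsilon_0|h|+\varepsilon h\ge0,\qquad w_\varepsilon(c)=\int h_\varepsilon(c,c')\,\nu(dc').$$
Then $w_\varepsilon\le1-p$, where $p=1-C\varepsilon_0$. For small $\varepsilon_0$, we merge some clusters in pairs by setting
$$
\nu_\varepsilon(B)=\int_B(1-w_\varepsilon)\,d\nu+\frac12\iint1\{c+c'\in B\}\,h_\varepsilon(c,c')\,\nu(dc)\,\nu(dc'),
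$$
where $c+c'$ is the union of multisets. These are cluster laws with a common bound. Indeed, both terms are homogeneous of degree one, and merging preserves the intensity of points. Moreover,
$$
R_{\nu_\varepsilon}(x,y)=R_\nu(x,y)+\iint h_\varepsilon(c,c')\,c(x)\,c'(y)\,d\nu\,d\nu ,
$$
and the last term lies between $0$ and $d(1-p)\min(x,y)$. By (C.2),
$$
\int R_{\nu_\varepsilon}\,d\omega=\text{constant}+\varepsilon\,\tau(h^2).\tag{C.3}
$$
Choose $\varepsilon_0$ so small that, for all $|\varepsilon|\le\varepsilon_0$,
$$|R_{\nu_\varepsilon}-R_0|\le\delta\sqrt{xy},\qquad v_\omega(R_{\nu_\varepsilon})\le v_\omega(R_0)+\delta,\qquad2p^2\tau(h^2)\ge v_\omega(R_0)-\delta .$$
Let $\mathcal P=\{P_{\nu_\varepsilon}:|\varepsilon|\le\varepsilon_0\}$. By Lemma C.1, this family has the stated properties. We may assume $\tau(h^2)>0$ in part 1, since otherwise the bound is trivial.

**Step 3: the information.** Let $\mathbb A$ be the set of clusters with $1/L<c^*\le2k$, and let $\lambda$ be the restriction of $\nu$ to $\mathbb A$. In the Poisson model with intensity $\nu_\varepsilon$, split each merged cluster into its two constituents. Let $\Xi$ be the resulting collection of clusters in $\mathbb A$, with no record of which ones were merged.

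A cluster with $c^*\le1/L$ occurs with probability at most $1/L$. So, by Lemma C.1(i), the $k+1$ largest order statistics can be coupled to equal a fixed function of $\Xi$, with probability tending to one uniformly in $\varepsilon$.

The process $\Xi$ has the form in Lemma C.3, with groups of one or two elements of $\mathbb A$. One-element groups have intensity at least $p\lambda$. The first factorial moment measure is $\lambda$ for every $\varepsilon$, and the second is $h_\varepsilon\,\lambda\otimes\lambda$. Thus $\dot\alpha_1=0$ and $\dot\alpha_2=h\,\lambda\otimes\lambda$. By (C.1) and the Cauchy–Schwarz inequality, every bounded $F(\Xi)$ satisfies
$$
\Big|\frac d{d\varepsilon}\mathbb E_\varepsilon F\Big|^2\le\mathcal I_n\operatorname{Var}_\varepsilon F,\qquad\mathcal I_n=\frac{\tau(h^2)\log(2kL)}{2p^2}.\tag{C.4}
$$

**Step 4: the risk.** We use the van Trees argument (see Gill and Levit, 1995). Fix $A>0$. Let $g$ be the probability density proportional to $\cos^2(\pi\varepsilon\sqrt L/(2A))$ on $[-A/\sqrt L,A/\sqrt L]$, so that $\int g'^2/g=\pi^2L/A^2$.

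For a bounded estimator $F(\Xi)$ of $\varepsilon$, write $b(\varepsilon)=\mathbb E_\varepsilon F-\varepsilon$. Integration by parts, (C.4) and the Cauchy–Schwarz inequality give
$$
1=\int(1+b')g+\int bg'\le\Big(\mathcal I_n+\frac{\pi^2L}{A^2}\Big)^{1/2}\Big(\int\mathbb E_\varepsilon(F-\varepsilon)^2\,g(\varepsilon)\,d\varepsilon\Big)^{1/2}.
$$

Convert $T_n$ into an estimator of $\varepsilon$ through (C.3), and project it onto the support of $g$. The projection does not increase the loss, and makes the scaled loss at most $4A^2\tau(h^2)^2$. For $M$ larger than this bound, the truncated loss of $T_n$ dominates the loss of the projected estimator. The latter is bounded, so the coupling changes its expectation by $o(1)$. The limit inferior in part 1 is therefore at least
$$\frac{\tau(h^2)^2}{\tau(h^2)/(2p^2)+\pi^2/A^2}.$$
Letting $M$ and then $A$ tend to infinity gives $2p^2\tau(h^2)\ge v_\omega(R_0)-\delta$. This proves part 1.

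For part 2, take any convergent sequence $\varepsilon_n\to\varepsilon_*$. Section A never uses that the series is the same for all $n$, and Lemma C.1(ii) verifies its hypotheses along this sequence. Hence, under $P_{\nu_{\varepsilon_n}}$,
$$\sqrt L\int(\widetilde R_n-R_{\nu_{\varepsilon_n}})\,d\omega\xrightarrow{d}\mathcal N\big(0,v_\omega(R_{\nu_{\varepsilon_*}})\big).$$
The truncated loss is bounded and continuous, so part 2 follows by compactness of $[-\varepsilon_0,\varepsilon_0]$. ∎

#### C.3 Proof of Theorem 3.5

Let $\nu,\nu'$ be regular with $R_\nu=R_{\nu'}$. For $0\le\varepsilon\le1$, put $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\nu'$. These laws are regular, with common constants.

Apply Lemma C.3 with $\mathbb A=(0,2k]$ and Lebesgue measure $\lambda$, the groups being the clusters restricted to $\mathbb A$. By homogeneity, one-point clusters have intensity at least $p\lambda$, for some $p>0$ that does not depend on $n$ or $\varepsilon$. The first factorial moment measure of a cluster law is Lebesgue measure. The second has distribution function $R_\nu(x,y)-\min(x,y)$. Hence $\dot\alpha_1=\dot\alpha_2=0$.

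For $3\le j\le d$, the measure $\dot\alpha_j$ has a density $f_j$ with
$$|f_j(a_1,\dots,a_j)|\le Ct^{1-j}\,1\{\max_ia_i\le dt\},\qquad t=\min_ia_i .$$
It follows that, uniformly in $n$,
$$
\int_{t\le1}|f_j|\,d\lambda^j\le C,\qquad\int_{t>1}f_j^2\,d\lambda^j\le C\int_1^\infty t^{1-j}\,dt\le C .
$$
For $j=2$, the last integral, taken up to $2k$, would be of order $\log k$. This is why pairs can be learned and larger groups cannot.

Let $0\le F\le1$. In the identity in (C.1), bound $|\phi_j|$ by $2^j$ on $\{t\le1\}$. On $\{t>1\}$, use the Cauchy–Schwarz inequality and the inequality in (C.1). This gives $|d\,\mathbb E_\varepsilon F/d\varepsilon|\le C_0$, with $C_0$ independent of $n$. By Lemma C.1(i), every sequence of order-free tests $F_n$ therefore satisfies
$$
\limsup_{n\to\infty}\big|\mathbb E_{P_{\nu_\varepsilon}}F_n-\mathbb E_{P_{\nu_{\varepsilon'}}}F_n\big|\le C_0|\varepsilon-\varepsilon'|.\tag{C.5}
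$$

Suppose that $\chi(\nu)\ne\chi(\nu')$. Divide $[0,1]$ into steps shorter than $1/C_0$. Then $\chi(\nu_\varepsilon)$ takes different values at two consecutive grid points. A consistent estimator would yield tests for which the left side of (C.5) equals $1$ at these points, a contradiction. The statement about the extremal index follows from Example 4.3. ∎
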